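# Strong Convergence of Anchored Forward-Backward-Forward Methods without Monotonicity: Dynamic User Equilibrium in Single-Origin Point-Queue Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for projection-type solvers of dynamic user equilibrium assume some form of monotonicity, which networks of queues generally lack. We show that causality can take its place in point-queue networks with one origin and arbitrary topology. We apply the anchored forward-backward-forward scheme to a causal formulation of the problem, with a slowly vanishing anchor and with arrival times smoothed at the scale of the anchor. For route choice with any number of destinations and bounded measurable demands, the path flows produced are relatively compact in $L^2$, and every cluster point is an equilibrium. For piecewise constant demands they converge strongly to an equilibrium selected by a weighted minimum-norm principle. With a staircase anchor, the excess travel time at the ends of the stages is $O(k^{-1/2})$ after $k$ iterations. For one origin-destination pair, an outer bisection extends the compactness result to route and departure time choice, under conditions on the arrival penalty and the horizon.

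## 1 Introduction

Many equilibrium problems in function spaces are solved by writing them as variational inequalities (VIs) and iterating a projection step. Duvocelle, Meier, Staudigl and Vuong [1] added an anchor, that is, a vanishing pull towards the origin, to Tseng's forward-backward-forward (FBF) method [2]. They proved strong convergence to the solution of least norm for Lipschitz, weakly continuous, pseudo-monotone operators. Their aim was to compute dynamic user equilibria. For that application the theorem is conditional, because pseudo-monotonicity of the delay operator is assumed. This paper removes the monotonicity assumption for a class of networks of unrestricted topology.

### 1.1 Dynamic user equilibrium

In a dynamic user equilibrium (DUE) no traveller can lower the cost that he or she experiences by changing route or, where this is allowed, departure time. The VI formulation is due to Friesz et al. [3]. Han, Eve and Friesz [4] and Thong et al. [5] tabulate the available solvers. Every entry in their tables needs a monotonicity-type hypothesis, ranging from strong monotonicity to solvability of the dual VI. For point queues, monotonicity holds when each route has one bottleneck, and route swapping then converges [6]. It fails in general [7].

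More is known when all trips share an origin. Kuwahara and Akamatsu [8] observed that equilibria then decompose by departure time. Koch and Skutella [9] described their derivatives as *thin flows with resetting*, which can now be computed in strongly polynomial time [10]. Cominetti, Correa and Larré [11] construct equilibria phase by phase for one origin-destination pair and piecewise constant inflow. Their existence proof for general inflows is nonconstructive.

For one pair and constant inflow, Olver, Sering and Vargas Koch proved that equilibrium arrival times are unique [12], and that the arrival times of approximate equilibria converge to them [13]. Such convergence does not control flow rates, since rapid switching between routes barely changes any delay. Convergence of better-response dynamics is known for a model with finitely many vehicles [14].

This leaves the following question:

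*Does a projection scheme with simple iterations produce strongly convergent flows on queueing networks of arbitrary topology, under hypotheses that can be read off the data?*

We show that it does when there is one origin.

### 1.2 Methodological contribution

We prove three results.

1. The anchor of [1] has a second use. If it decays slowly enough, FBF tracks the Tikhonov regularization of every causal Lipschitz VI with compact pointwise constraints, monotone or not (Theorem 3.1).
2. On a single-origin point-queue network with bounded demands, the resulting path flows are relatively compact in $L^2$, and their cluster points are DUE. They converge strongly if the demands are piecewise constant (Theorem 4.1). Cycles, several destinations and any number of bottlenecks per route are allowed.
3. For one origin-destination pair, an outer bisection gives the same compactness and cluster point statement with departure time choice (Theorem 4.2). The horizon must be long enough, and the arrival penalty must have a nonzero slope bounded below by a constant greater than $-1$.

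To our knowledge, these are the first strong convergence results for a projection-type DUE method on networks of arbitrary topology that assume no generalized monotonicity. The main step is Lemma 4.5. It finds an *affine* function of the slopes of the arrival times which is nonnegative under the queueing constraints, and which vanishes only if all used arcs have the limiting slopes. Affine functions pass to weak limits, so this rules out oscillations.

Several ideas come from earlier work. Exponentially weighted norms for Volterra equations are due to Bielecki [15]. Approach proportions [16] and smoothed Bellman equations [17] are familiar from static assignment. When all reference slopes equal one, our affine function corresponds to the derivative of the potential of Cominetti, Correa and Olver [18]. Lemma 4.7 is a version for several destinations of the uniqueness theorem of [12]. Passing from weak to strong convergence by extremality is in the spirit of Visintin [19].

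The scheme runs on a reformulation and not on the path delay operator itself, although all conclusions concern the usual network loading. We make no claim about several origins or spillback.

Section 2 collects elementary facts. Section 3 treats causal VIs, and Section 4 contains the traffic results.

## 2 Preliminaries

We fix a horizon $[0,T]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for its essential supremum over $[0,T]$, and $P_C$ for the projection onto a closed convex set $C$. A dot denotes the derivative in $\theta\in[0,T]$.

The derivative of a Lipschitz function vanishes almost everywhere (a.e.) on each of its level sets. If functions with a common Lipschitz constant converge uniformly, their derivatives converge weak$^*$ in $L^\infty$.

**Lemma 2.1.** *Let $(u_j)$ be uniformly bounded, with $\liminf_j u_j\ge0$ a.e. and $\int u_j\to0$. Then $u_j\to0$ in $L^1$, hence a.e. along a subsequence.*

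*Proof.* We have $\int|u_j|=\int u_j+2\int (u_j)_-$, and dominated convergence applies to the last term. ∎

For a probability simplex $\Delta$ and $\varepsilon\ge0$, define the smoothed minimum
$$m_\varepsilon(S)=\min_{p\in\Delta}\Big\{\langle p,S\rangle+\tfrac\varepsilon2|p|^2\Big\}.$$
It is nondecreasing in $S$, commutes with adding a constant to all entries, and satisfies $\min_i S_i\le m_\varepsilon(S)\le\min_iS_i+\varepsilon/2$. For $\varepsilon>0$ it is $C^1$, and its gradient is the minimizer $\pi=P_\Delta(-S/\varepsilon)$.

The point $p=P_\Delta(-S/\varepsilon+\omega)$ is the minimizer for $S-\varepsilon\omega$. Nonexpansiveness, the optimality conditions and comparison with $\pi$ give, respectively,
$$
\begin{gathered}
|p-\pi|\le|\omega|,\qquad p_i>0\ \Rightarrow\ S_i\le\min_{i'}S_{i'}+\varepsilon(1+2|\omega|),\\
\langle p,S\rangle+\tfrac\varepsilon2|p|^2\le m_\varepsilon(S)+\varepsilon|\omega|^2 .
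\end{gathered}\tag{2.1}
$$

## 3 An Anchored Algorithm for Causal VIs

Let $C\subset\mathbb R^m$ be nonempty, compact and convex, with $|c|\le R$ on $C$. Put
$$\mathcal X=\{x\in L^2([0,T];\mathbb R^m):x(\theta)\in C\text{ a.e.}\}.$$
The projection $P_{\mathcal X}$ acts pointwise. We allow the operator to depend on a smoothing parameter.

**Assumption 1.** The maps $F^\varepsilon:L^\infty\to L^\infty$, $0\le\varepsilon\le\bar\varepsilon$, satisfy, for constants $L>0$ and $L'\ge 0$,
$$|F^\varepsilon(x)(\theta)-F^{\tilde\varepsilon}(\tilde x)(\theta)|\le L\int_0^\theta|x-\tilde x|+L'|\varepsilon-\tilde\varepsilon|\quad\text{a.e.}$$

### 3.1 Algorithmic Setting

**Algorithm 1.** Choose $x^0\in\mathcal X$, $0<\gamma\le1/(2LT)$, $\beta\in(0,1)$, and a nonincreasing sequence $\alpha_k\in(0,1-\beta)$ with $\varepsilon_k:=\alpha_k/(\beta\gamma)\le\bar\varepsilon$. For $k=0,1,\dots$ compute
$$
\begin{aligned}
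z^k&=P_{\mathcal X}[x^k-\gamma F^{\varepsilon_k}(x^k)],\\
r^k&=z^k+\gamma\big(F^{\varepsilon_k}(x^k)-F^{\varepsilon_k}(z^k)\big),\\
x^{k+1}&=(1-\alpha_k-\beta)x^k+\beta r^k .
\end{aligned}
$$

If $F^\varepsilon$ does not depend on $\varepsilon$, this is Algorithm 1 of [1]. We use two schedules, each with a set $\mathcal K$ of output indices.

- **(S1)** $\alpha_k=5/\log(k+k_0)$ with $k_0$ large, and $\mathcal K$ contains every index.
- **(S2)** Stage $j=0,1,\dots$ uses the constant value $\alpha=2^{-j}\alpha_0$ for $\lceil10/\alpha^2\rceil+1$ iterations, and $\mathcal K$ contains the last index of each stage.

Under (S2) we have $\alpha_k=O(k^{-1/2})$.

**Theorem 3.1.** *Under Assumption 1 and either schedule, for $k\in\mathcal K$,*
$$z^k=P_{\mathcal X}\big[-F^{\varepsilon_k}(z^k)/\varepsilon_k+\omega^k\big],\qquad\|\omega^k\|_\infty=O(\alpha_k).\tag{3.1}$$
*Under (S2) the implied constant depends only on $R$ and $\beta$.*

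With $\omega^k=0$, equation (3.1) says that $z^k$ solves the VI for $F^{\varepsilon_k}+\varepsilon_k\,\mathrm{Id}$.

### 3.2 Convergence Analysis

Write the iteration as $x^{k+1}=\Phi_{\alpha_k}(x^k)$. For $a\in(0,1)$ define
$$\|x\|_{(a)}=\operatorname*{ess\,sup}_\theta e^{-8\gamma L\theta/a}|x(\theta)|,\qquad\text{so that}\quad\|x\|_{(a)}\le\|x\|_\infty\le e^{4/a}\|x\|_{(a)}.$$

**Lemma 3.2.** *The map $\Phi_\alpha$ preserves the ball $\|x\|_\infty\le3R$. For $\alpha\ge a$ it is Lipschitz in $\|\cdot\|_{(a)}$ with constant $1-a/2$.*

*Proof.* The map $\gamma F^\varepsilon$ is $\frac12$-Lipschitz in $\|\cdot\|_\infty$. On the ball we therefore have $\|r\|_\infty\le R+\frac12\cdot4R=3R$, which proves invariance.

In $\|\cdot\|_{(a)}$, the map $\gamma F^\varepsilon$ has Lipschitz constant $s=a/8$. The projection is nonexpansive in this norm because it acts pointwise. Thus $x\mapsto z$ has constant $1+s$, and $x\mapsto r$ has constant $(1+s)+s+s(1+s)\le1+4s$. Hence $\Phi_\alpha$ has constant at most $1-\alpha+4s\le1-a/2$. ∎

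*Proof of Theorem 3.1.* On the invariant ball, Assumption 1 gives $\|\Phi_\alpha(x)-\Phi_{\tilde\alpha}(x)\|_\infty\le C_0|\alpha-\tilde\alpha|$ for a constant $C_0$. Put $\delta^i=x^{i+1}-x^i$. Fix $k\in\mathcal K$ and let $a=\alpha_k$. For $1\le i\le k$,
$$\|\delta^i\|_{(a)}\le(1-a/2)\|\delta^{i-1}\|_{(a)}+C_0(\alpha_{i-1}-\alpha_i).$$
Consequently, for every $k'<k$,
$$\|\delta^k\|_\infty\le e^{4/a}\Big(6Re^{-a(k-k')/2}+\frac{2C_0}a\max_{k'<i\le k}(\alpha_{i-1}-\alpha_i)\Big).$$

Under (S2), let $k'$ be the first index of the stage. The maximum vanishes, and $\|\delta^k\|_\infty\le6Re^{-1/a}\le6Ra^2$.

Under (S1), take $k'=\lfloor k/2\rfloor$. Then $e^{4/a}=(k+k_0)^{4/5}$ and the maximum is $O(1/k)$. Hence $\|\delta^k\|_\infty=O(k^{-1/5}\log k)=O(a^2)$.

Now drop the index $k$. The vector $n=x-\gamma F(x)-z$ lies pointwise in the normal cone of $C$ at $z$, and
$$\delta=-ax+\beta(r-x)=-ax-\beta n-\beta\gamma F(z).$$
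With $\omega=z-x-\delta/a$, this reads $-F(z)/\varepsilon+\omega=z+(\beta/a)n$. The projection of the right side is $z$. Finally,
$$\|z-x\|_\infty\le2\|r-x\|_\infty=\frac2\beta\|\delta+ax\|_\infty=O(a),$$
so $\|\omega\|_\infty=O(a)$. ∎

## 4 Application to Computing Dynamic User Equilibria

### 4.1 Problem Formulation

Let $(V,\mathcal A)$ be a finite directed graph with $n$ nodes. Cycles and parallel arcs are allowed. The origin $o$ has no incoming arc, and every node is reachable from it. Throughout, $v$ and $w$ denote the tail and head of the arc $e$ under discussion. Arc $e$ has free-flow time $\tau_e>0$ and capacity $\nu_e>0$. Put $\tau=\min_e\tau_e$.

Let $\mathcal P_w$ be the set of simple paths from $o$ to $w$, and let $h_P\ge0$ be the departure rate on path $P$. If $U_e(t)$ is the mass that has entered $e$ by time $t$, a vehicle entering at time $t$ exits at
$$E_e(t)=\tau_e+\sup_{0\le s\le t}\Big\{s+\frac{U_e(t)-U_e(s)}{\nu_e}\Big\}.\tag{4.1}$$
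For a vehicle departing at $\theta$ along $P$, composing these maps gives its entry time $A_{P,e}(\theta)$ into $e$ and its final arrival time $A_P(\theta)$. Consistency requires
$$U_e(t)=\sum_{P\ni e}\int_0^Th_P(\theta)\,\mathbf 1[A_{P,e}(\theta)\le t]\,d\theta.\tag{4.2}$$
This is Vickrey's point-queue loading. For bounded path flows and positive free-flow times it exists and is unique [11, 20].

In the route choice problem we are given measurable demand rates $d_w\ge0$, $w\ne o$, with $\sum_wd_w\le D$ for some $D>0$. Define the excess travel time
$$\operatorname{gap}(h)=\max_w\max_{P\in\mathcal P_w}\operatorname*{ess\,sup}_{\{h_P>0\}}\Big(A_P-\min_{P'\in\mathcal P_w}A_{P'}\Big),$$
where unused paths contribute zero. A profile $h$ is a **DUE** if $\sum_{P\in\mathcal P_w}h_P=d_w$ for all $w\neq o$ and $\operatorname{gap}(h)=0$.

The *arc flow* of $h$ is $f_e(\theta)=\sum_{P\ni e}h_P(\theta)$. It is indexed by the departure time from $o$. For $f\in\mathbb R_+^{\mathcal A}$, let $f_w$ be the total flow into $w$. We say that $f$ *carries* $d$ if inflow minus outflow equals $d_w$ at each $w\ne o$.

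Given arrival time functions $\lambda=(\lambda_w)$, put $g_e=\lambda_w-\lambda_v-\tau_e$. The arc flows compatible with $\lambda$ at $\theta$ form the set $Y(\theta)$ of all $f\ge0$ that carry $d(\theta)$ and satisfy
$$f_e=0\ \text{ if }g_e<0,\qquad f_e\le\nu_e\dot\lambda_w\ \text{ if }g_e=0,\qquad f_e=\nu_e\dot\lambda_w\ \text{ if }g_e>0.\tag{4.3}$$
The limit will be selected by the continuous convex function
$$N(f)=\sum_{e\in\mathcal A}\frac{f_e^2}{2f_w}\qquad(0/0:=0).$$
This is half the flow-weighted squared norm of the proportions $f_e/f_w$.

### 4.2 A Strongly Convergent Scheme for DUE

The unknown $p_e(\theta)$ is the share of the traffic at $w$ that arrives through $e$, among vehicles departing at $\theta$. Thus $C$ is a product of simplices, one for each $w\neq o$. The associated path flows are
$$h_P=d_w\prod_{e\in P}p_e\qquad(P\in\mathcal P_w).\tag{4.4}$$

Arc flows can be computed without listing paths. Set $b^0_w=d_w$ and $f^i_e=p_eb^i_w$, and let $b_v^{i+1}$ be the sum of $f^i_e$ over the arcs leaving $v$. Define $f(p,d)=\sum_{i<n}f^i$. If the support of $p(\theta)$ is acyclic, then at $\theta$ the flows (4.4) meet the demand, their arc flow is $f=f(p,d)$, and $f_e=p_ef_w$.

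For bounded $f\ge0$ and $0\le\varepsilon\le\bar\varepsilon:=\tau/2$, define *labels* $(\ell,S)$ by
$$
\begin{gathered}
\ell_o(\theta)=\theta,\qquad \ell_w(\theta)=m_\varepsilon\big((S_e(\theta))_{e\text{ into }w}\big),\\
S_e(\theta)=\tau_e+\max_{0\le s\le\theta}\Big\{\ell_v(s)+\frac1{\nu_e}\int_s^\theta f_e\Big\}.
\end{gathered}\tag{4.5}
$$
Let $F^\varepsilon(x)=S$, computed from $f(P_{\mathcal X}x,d)$. We show below that Assumption 1 holds with $L=n^2|\mathcal A|D/\nu_{\min}$. An iteration consists of two evaluations of (4.5) and pointwise projections onto simplices.

**Theorem 4.1.** *Apply Algorithm 1 to this family with schedule (S1) or (S2), and let $h^k$ be given by (4.4) with $p=z^k$.*

*(a) For all large $k\in\mathcal K$, the profile $h^k$ meets the demand and $\operatorname{gap}(h^k)=O(\alpha_k)$. Under (S2) this is $O(k^{-1/2})$.*

*(b) The sequence $(h^k)_{k\in\mathcal K}$ is relatively compact in $L^2$, and every cluster point is a DUE. If $\lambda$ denotes the earliest arrival times of a cluster point, its arc flow is for a.e. $\theta$ the unique minimizer of $N$ on $Y(\theta)$.*

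*(c) If $d$ is piecewise constant with finitely many pieces, or if all DUE have the same earliest arrival times, then $(h^k)_{k\in\mathcal K}$ converges strongly in $L^2$.*

The constant in (a) depends on the network and on $T,D,\beta,\gamma$. We do not claim that it is polynomial in these data.

*Example.* The operator $F^0$ need not be pseudo-monotone. Join $o$ to each of $u_1,u_2$ by two parallel arcs, and join $u_1,u_2$ to a fourth node $w$. Let $T$, all capacities and all free-flow times equal $1$, with $d_{u_1}=d_{u_2}=4$ and $d_w=0$. Let $p$ split evenly at every node. Obtain $\tilde p$ from $p$ by using $(5/8,3/8)$ at $u_1$ and only the arc from $u_1$ at $w$. Then $\langle F^0(p),\tilde p-p\rangle=0$, whereas
$$\langle F^0(\tilde p),\tilde p-p\rangle=\int_0^1(\theta/8-\theta/4)\,d\theta<0.$$

**Departure time choice.** Now let there be one destination $w_*$ and a total demand $Q>0$. The cost of departing at $\theta$ along $P$ is $\Psi_P(\theta)=A_P(\theta)-\theta+\rho(A_P(\theta))$. As in [1, 3], a DUE is a profile of total mass $Q$ for which there is a level $\sigma$ with $\Psi_P\ge\sigma$ for all $P\in\mathcal P_{w_*}$, and with equality a.e. on $\{h_P>0\}$.

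**Assumption 2.** The penalty $\rho$ is locally Lipschitz on $[0,\infty)$. Outside a finite set it is $C^1$, with $\rho'\ne0$ and $1+\rho'\ge c_0>0$. For a free-flow shortest path $P_0$, whose cost in the empty network is $\psi_0(\theta)$,
$$\operatorname{Leb}\{\theta\in[0,T]:\psi_0(\theta)<\psi_0(0)\}>Q\sum_{e\in P_0}\frac1{\nu_e}.\tag{4.6}$$

This covers the usual linear earliness and lateness penalties, with earliness rate below one, if the horizon starts early enough. It excludes penalties with flat parts, such as the lateness-only penalty in [1].

We add the departure rate $d\in[0,M]$ as a coordinate of $C$, where
$$K=2|\mathcal A|\nu_{\max},\qquad M=K/c_0 .$$
For a trial level $\sigma$ we use the operator $(S,\psi-\sigma)$, where $\psi(\theta)=\ell_{w_*}(\theta)-\theta+\rho(\ell_{w_*}(\theta))$.

Given $\alpha$, run one stage of (S2) from a fixed starting point. Let $Q_\alpha(\sigma)=\int_0^T d$ for its output $(p,d)$. Bisect on $[\min\psi_0-1,\ \psi_0(0)]$ until $|Q_\alpha(\sigma)-Q|\le\alpha$, and call the resulting path flow $h^\alpha$.

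**Theorem 4.2.** *Under Assumption 2, for all small $\alpha$ this procedure stops after $O(\alpha^{-3})$ FBF iterations in total. Almost every vehicle of $h^\alpha$ pays at most $O(\alpha)$ more than the least cost over all paths and departure times. For every sequence $\alpha_j\to0$, the sequence $(h^{\alpha_j})$ is relatively compact in $L^2$, and every cluster point is a DUE. In particular, it converges strongly if the DUE is unique.*

### 4.3 Labels and Network Loading

Put $q_e=S_e-\ell_v-\tau_e\ge0$.

**Lemma 4.3.** *System (4.5) has a unique nonnegative continuous solution. Its components are nondecreasing and Lipschitz with constant $\kappa=\max\{1,\max_e\|f_e\|_\infty/\nu_e\}$. They are bounded in terms of $\kappa$, $T$ and the network. Almost everywhere,*
$$f_e\le\nu_e\dot S_e,\qquad q_e>0\Rightarrow f_e=\nu_e\dot S_e,\qquad q_e=0\Rightarrow\dot S_e=\dot\ell_v.\tag{4.7}$$
*For two inputs $(f,\varepsilon)$ and $(\tilde f,\tilde\varepsilon)$, corresponding labels differ at $\theta$ by at most $I(\theta)+B|\varepsilon-\tilde\varepsilon|/\tau$. Here $I(\theta)=\int_0^\theta\max_e|f_e-\tilde f_e|/\nu_e$, and $B$ bounds all labels.*

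*Proof.* Start from $\ell_w(\theta)=\theta$ and iterate (4.5). The iteration preserves order, and it preserves the class of nondecreasing $\kappa$-Lipschitz functions. The iterates increase. They are bounded by $\kappa\theta$ plus the distance from $o$ for the arc lengths $\tau_e+\tau/4$. Their uniform limit is a solution.

The function $S_e-\tau_e-\nu_e^{-1}\int_0^\theta f_e$ is a running maximum. It is nondecreasing, and locally constant where $q_e>0$. Also $\dot q_e=0$ a.e. on $\{q_e=0\}$. This proves (4.7).

For any two nonnegative continuous solutions, we claim that
$$\tilde\ell_w(\theta)-\ell_w(\theta)\le I(\theta)+|\varepsilon-\tilde\varepsilon|\,\ell_w(\theta)/\tau .$$
This is trivial at $o$. For other nodes we use induction on $\lfloor2\ell_w(\theta)/\tau\rfloor$. Let $\pi$ attain the minimum defining $\ell_w(\theta)$. Then
$$\tilde\ell_w(\theta)-\ell_w(\theta)\le\sum_e\pi_e\big(\tilde S_e(\theta)-S_e(\theta)\big)+\tfrac12|\varepsilon-\tilde\varepsilon|.$$
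If $s$ attains the maximum defining $\tilde S_e(\theta)$, then
$$\tilde S_e(\theta)-S_e(\theta)\le\tilde\ell_v(s)-\ell_v(s)+I(\theta)-I(s).$$
For $\pi_e>0$ we have $S_e(\theta)\le\ell_w(\theta)+\varepsilon$, and so $\ell_v(s)\le\ell_w(\theta)-\tau/2$. The induction hypothesis applies to $(v,s)$ and gives the claim. The last display then gives the estimate for every $S_e$. Symmetry completes the estimate and proves uniqueness. ∎

In the recursion defining $f(p,d)$ we have $|f^i|_1\le D$ and
$$|f^i-\tilde f^i|_1\le|d-\tilde d|_1+(i+1)D|p-\tilde p|_1,$$
where $|\cdot|_1$ is the sum of absolute values. Lemma 4.3 therefore gives Assumption 1 with the stated $L$. It also gives Assumption 1 for the departure time operator, with $D=M$ and constants independent of $\sigma$.

Call $(p,d)$ an *$(\varepsilon,\eta)$-solution* if the labels of $(f(p,d),\varepsilon)$ satisfy $p=P(-S/\varepsilon+\omega)$ with $\|\omega\|_\infty\le\eta$, where $P$ projects pointwise onto the product of simplices. Theorem 3.1 provides such solutions with $\varepsilon,\eta=O(\alpha_k)$.

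Suppose that $2\varepsilon<\tau$ and $\eta\le1/(2|\mathcal A|)$. By (2.1),
$$p_e>0\ \Rightarrow\ S_e\le\ell_w+2\varepsilon.\tag{4.8}$$
Thus $\ell$ strictly increases along the support of $p(\theta)$, which is therefore acyclic. The chain rule gives $\dot\ell_w=\sum_{e\text{ into }w}\pi_e\dot S_e$, with $|\pi-p|\le\eta$. Since $\sum_{e\text{ into }w}\pi_ep_e\ge1/|\mathcal A|-\eta$, it follows from (4.7) that
$$f_w\le K\dot\ell_w,\qquad f_w\dot\ell_w=\sum_{e\text{ into }w}f_e\dot S_e+O(\eta).\tag{4.9}$$

The next lemma connects the labels with the physical loading.

**Lemma 4.4.** *Let $h$ have total rate at most $D$ and arc flow $f$. Let $(\ell,S)$ solve (4.5) for $(f,\varepsilon)$, and let $\mu\ge\varepsilon$. Call a path good at $\theta$ if $S_e(\theta)\le\ell_w(\theta)+\mu$ on all its arcs. Suppose that, a.e., every used path is good and $f_e\le K'\dot\ell_v$ for every arc. Then for all $P\in\mathcal P_w$ and all $\theta$,*
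$$A_P(\theta)\ge\ell_w(\theta)-C_1\mu,\qquad\text{and}\qquad A_P(\theta)\le\ell_w(\theta)+C_1\mu\ \text{ if $P$ is good at }\theta .$$
*The constant $C_1$ depends only on the network and on $T,D,K'$.*

*Proof.* Define $\bar U_e(t)=\int_0^Tf_e(\theta)\mathbf 1[\ell_v(\theta)\le t]\,d\theta$. This function is $K'$-Lipschitz, and $\bar U_e(\ell_v(\theta))=\int_0^\theta f_e$. The exit time map $\bar E_e$ that it defines through (4.1) is nondecreasing and Lipschitz, and $\bar E_e(\ell_v(\theta))=S_e(\theta)$.

Let $\Gamma(t)=\max_e\sup_{s\le t}|U_e(s)-\bar U_e(s)|$, which vanishes for $t\le0$. Then $|E_e(t)-\bar E_e(t)|\le2\Gamma(t)/\nu_e$. On a good path we also have $|S_e-\ell_w|\le\mu$.

Fix $t$ and follow a vehicle that departs at $\theta$ on a good path. Induction along the path shows that its arrival time at a node $u$ is within
$$b:=C_2\big(\mu+\Gamma(t-\tau)\big)$$
of $\ell_u(\theta)$, provided it entered all preceding arcs by time $t-\tau$.

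If the vehicle enters $e$ by time $t$, this proviso holds at $v$. Hence $\ell_v(\theta)\le t+b$.

If it enters $e$ after time $t$, let $u$ be the first node that it reaches after $t-\tau$. When $u=v$, we get $\ell_v(\theta)>t-b$. Otherwise $\ell_v(\theta)\ge\ell_u(\theta)+\tau-n\mu>t-b-n\mu$.

By (4.2), therefore,
$$\bar U_e(t-b-n\mu)\le U_e(t)\le\bar U_e(t+b),$$
and so $\Gamma(t)\le C_3(\mu+\Gamma(t-\tau))$. Each arc delays a vehicle by at most $\tau_e+DT/\nu_e$, so all relevant times lie in a fixed bounded interval. Finitely many applications of the last inequality give $\Gamma\le C_4\mu$ there.

Both conclusions now follow by induction along $P$. The lower bound uses only the monotonicity and Lipschitz continuity of $\bar E_e$, together with $S_e\ge\ell_w-\varepsilon/2$, which holds on every arc. ∎

A good path to $w$ always exists: follow arcs of least $S_e$ backwards. Thus for $\mu=\varepsilon=0$ the lemma shows that $\operatorname{gap}(h)=0$ and that $\ell$ gives the earliest arrival times.

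Call $(y,\lambda)$ a *label equilibrium* for $d$ if $y\ge0$ is bounded and carries $d$, the labels of $(y,0)$ are $(\lambda,S^*)$, and $y_e=0$ a.e. on $\{S^*_e>\lambda_w\}$. In that case
$$S_e^*=\max\{\lambda_w,\lambda_v+\tau_e\}.\tag{4.10}$$
Indeed, the left side minus the right side is nonnegative and vanishes at $0$. Where it is positive, $\dot S_e^*=y_e/\nu_e=0$, so it cannot increase.

By (4.7) and (4.10), $y(\theta)\in Y(\theta)$ a.e. Moreover, the arcs with $g_e\ge0$ form an acyclic graph in which every $w\ne o$ has an incoming arc.

### 4.4 From Weak to Strong Convergence

The following inequality is finite-dimensional. In its application, $s$ and $t$ are cluster values of the slopes of $\ell$ and $S$, and $a$ is the slope of the uniform limit.

**Lemma 4.5.** *Let $Z\subseteq\mathcal A$ be acyclic, and let $W$ be the set of its heads. Let $a_u>0$ at all endpoints $u$ of $Z$, and let $s_u,t_e\ge0$, with $a_o=s_o=1$. Let $f\ge0$ be supported on $Z$ and carry $d\ge0$. Assume that*

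1. *$f_e\le\nu_et_e$ on $Z$;*
2. *each $e\in Z$ satisfies $f_e=\nu_et_e$ or $t_e/a_w=s_v/a_v$;*
3. *$f_ws_w=\sum_{e\text{ into }w}f_et_e$ for $w\in W$.*

*Then*
$$\Xi:=\sum_{w\in W}d_w\Big(\frac{s_w}{a_w}-1\Big)-\sum_{e\in Z}\nu_e\Big(t_e-\frac{a_w}{a_v}s_v\Big)\ge0 .$$
*If $\Xi=0$, then $t_e=a_w$ whenever $f_e>0$.*

*Proof.* Put $\xi_e=t_e/a_w$ and $\zeta_u=s_u/a_u$. If $f_e>0$, then $\xi_e>0$ and $\zeta_w>0$. Also $\zeta_v>0$, because $v$ is the origin or has positive inflow. For every $e\in Z$,
$$\nu_ea_w(\xi_e-\zeta_v)\le f_e\log(\xi_e/\zeta_v),\tag{4.11}$$
where the right side is read as zero if $f_e=0$. Both sides vanish if $\xi_e=\zeta_v$. Otherwise $f_e=\nu_ea_w\xi_e$ by condition 2, and (4.11) is the strict inequality $\xi-\zeta<\xi\log(\xi/\zeta)$.

By condition 3 and Jensen's inequality, $\sum_{e\text{ into }w}f_e\log\xi_e\le f_w\log\zeta_w$ whenever $f_w>0$. Summing (4.11), and using flow conservation and $\zeta_o=1$, we obtain
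$$\sum_{e\in Z}\nu_ea_w(\xi_e-\zeta_v)\le\sum_{w:\,d_w>0}d_w\log\zeta_w\le\sum_{w\in W}d_w(\zeta_w-1).$$
This is $\Xi\ge0$.

If $\Xi=0$, then $\xi_e=\zeta_v$ throughout $Z$. Start from $\zeta_o=1$ and follow the support of $f$ in topological order. Condition 3 gives $\xi_e=\zeta_w=1$ on this support. ∎

Now consider $(\varepsilon_j,\eta_j)$-solutions $(p^j,d^j)$ with $\varepsilon_j,\eta_j\to0$ and $\sum_wd_w^j\le D$. Denote their arc flows, path flows and labels by $f^j$, $h^j$ and $(\ell^j,S^j)$. Along a subsequence,
$$\ell^j\to\lambda,\quad S^j\to S^*\quad\text{uniformly},\qquad f^j\to y,\quad d^j\to d\quad\text{weak}^*.\tag{4.12}$$
Passing to the limit in flow conservation, (4.5) and (4.8) shows that $(y,\lambda)$ is a label equilibrium for $d$.

**Proposition 4.6.** *Assume (4.12) and*
$$d_w^j(\dot\ell_w^j-\dot\lambda_w)\to0\quad\text{weak}^*\text{ for every }w\neq o.\tag{4.13}$$
*Then the following hold along a further subsequence.*

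*(i) For a.e. $\theta$, we have $\dot S^j_e(\theta)\to\dot\lambda_w(\theta)$ on all arcs with $g_e(\theta)\ge0$, and every cluster point of $f^j(\theta)$ satisfies (4.3).*

*(ii) If also $d^j\to d$ a.e. along this subsequence, then $h^j$ converges in $L^2$ to a route choice DUE for $d$ with earliest arrival times $\lambda$. Its arc flow is a.e. the unique minimizer of $N$ on $Y(\theta)$, and the DUE is determined by $\lambda$ and $d$.*

*Proof.* We discard a null set so that all the a.e. relations above hold for every $j$, and so that $g_e=0$ implies $\dot\lambda_w=\dot\lambda_v$.

**Step 1: no flow exceeds its limiting capacity.** Put $Z(\theta)=\{e:y_e(\theta)>0\}$ and $a=\dot\lambda(\theta)$. Since $y(\theta)\in Y(\theta)$, the set $Z$ is acyclic and $a$ is positive at its endpoints. By Lemma 2.1, we may assume that $f^j_e\to0$ a.e. on $\{y_e=0\}$.

Fix $\theta$, and let $(\bar f,\bar d,s,t)$ be a cluster point of the bounded sequence $(f^j,d^j,\dot\ell^j,\dot S^j)(\theta)$. Then $\bar f$ is supported on $Z$ and carries $\bar d$. Conditions 1 and 3 of Lemma 4.5 follow from (4.7) and (4.9).

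To check condition 2, note that $g_e\ge0$ on $Z$. If $g_e>0$, then $q_e^j\to g_e>0$ by (4.10), so $\bar f_e=\nu_et_e$. If $g_e=0$, then $a_w=a_v$, and (4.7) gives $\bar f_e=\nu_et_e$ or $t_e=s_v$.

Let $\Xi^j(\theta)$ be the expression of Lemma 4.5 evaluated at $(d^j,\dot\ell^j,\dot S^j)(\theta)$. We have shown that $\liminf_j\Xi^j\ge0$ a.e.

Let $\chi(\theta)>0$ be the least value of $a$ over $o$ and the endpoints of $Z(\theta)$. The functions $\chi\Xi^j$ are uniformly bounded. Their integrals tend to zero, by (4.13) and weak$^*$ convergence of the derivatives, since $\dot S^*_e=a_w$ on $\{y_e>0\}$. Lemma 2.1 gives $\Xi^j\to0$ a.e. along a subsequence. By the equality case of Lemma 4.5, every cluster point now satisfies
$$\bar f_e\le\nu_e\dot\lambda_w\qquad\text{for all }e.\tag{4.14}$$

**Step 2: the slopes converge.** We claim that every cluster point satisfies $s_w\le\dot\lambda_w$, and $t_e\le\dot\lambda_w$ when $g_e\ge0$. Take the nodes in increasing order of $\lambda_w(\theta)$.

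If $g_e>0$, then $t_e=\bar f_e/\nu_e$. If $g_e=0$, then $t_e$ equals $\bar f_e/\nu_e$ or $s_v$, and $s_v\le\dot\lambda_v=\dot\lambda_w$. In both cases (4.14) gives $t_e\le\dot\lambda_w$. Arcs with $g_e<0$ have $S_e^*>\lambda_w$, so they have zero weight in the gradient of $m_{\varepsilon_j}$ for large $j$. Hence $s_w$ is an average of numbers $t_e\le\dot\lambda_w$, which proves the claim.

Apply Lemma 2.1 to $(\dot\lambda_w-\dot S_e^j)\mathbf 1[g_e\ge0]$. This gives the first assertion of (i). The second follows from it, (4.7) and (4.8).

**Step 3: the flows converge.** The set $Y(\theta)$ is a nonempty compact polytope, and $N$ has only one minimizer $\hat f$ on it. To see this, take two distinct points of $Y(\theta)$ and a node with largest $\lambda_w$ at which their incoming flows differ. Their outflows at this node agree, so their total inflows agree. The term of $N$ belonging to this node is then strictly convex on the segment between the two points, and the other terms are convex.

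Suppose that $d^j(\theta)\to d(\theta)$, and let $f^j(\theta)\to\bar f$ along a subsequence. By (i), $\bar f\in Y(\theta)$. For $u\in\mathbb R_+^{\mathcal A}$ define, at the fixed $\theta$,
$$G_j(u)=\sum_eu_e(S_e^j-\ell_w^j)+\varepsilon_jN(u).$$
The definition of $m_\varepsilon$ gives $G_j\ge0$, and (2.1) gives $G_j(f^j)=o(\varepsilon_j)$.

The difference $\hat f-\bar f$ is a circulation supported on arcs with $g_e=0$. On these arcs,
$$S_e^j-\ell^j_w=q_e^j+(\ell_v^j-\lambda_v)-(\ell_w^j-\lambda_w).$$
The node terms cancel against a circulation. If $\hat f_e>\bar f_e$, then $\bar f_e<\nu_e\dot\lambda_w$. By (i) we then have $f_e^j<\nu_e\dot S_e^j$ for large $j$, and so $q_e^j=0$. Hence, for large $j$,
$$\sum_e(\hat f_e-\bar f_e)(S^j_e-\ell^j_w)=\sum_e(\hat f_e-\bar f_e)\,q_e^j\le0 .$$
The vector $u^j=f^j+\frac12(\hat f-\bar f)$ is nonnegative for large $j$. Therefore
$$0\le G_j(u^j)\le o(\varepsilon_j)+\varepsilon_j\big(N(u^j)-N(f^j)\big).$$
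Dividing by $\varepsilon_j$ and passing to the limit gives $N(\frac12(\bar f+\hat f))\ge N(\bar f)$. By convexity $N(\hat f)\ge N(\bar f)$, and so $\bar f=\hat f$. Thus $f^j\to\hat f$ a.e., and $y=\hat f$.

If $\hat f_e>0$ on every arc of a path $P$, the proportions $p^j_e=f_e^j/f_w^j$ converge on $P$. Then $h^j_P$ converges to the value given by (4.4) with $p_e=\hat f_e/\hat f_w$. Otherwise $h_P^j\le f_e^j\to0$ for some $e\in P$.

Dominated convergence gives an $L^2$ limit, determined by $\lambda$ and $d$. It meets the demand and has arc flow $y$. Passing to the limit in (4.9) gives $y_e\le\max\{K,D\}\dot\lambda_v$. Lemma 4.4 with $\mu=\varepsilon=0$ completes the proof. ∎

To obtain convergence of the whole sequence, we need uniqueness of the labels.

**Lemma 4.7.** *If $d$ is piecewise constant with finitely many pieces, all label equilibria have the same $\lambda$.*

*Proof.* The vector $\lambda(0)$ consists of the free-flow distances. By continuity, it suffices to show the following for each $\theta_0<T$: on a right neighbourhood of $\theta_0$, the labels are affine, with a slope that depends only on $\lambda(\theta_0)$ and the demand.

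Translate $\theta_0$ to $0$. Choose an interval $[0,\theta_1]$ on which $d$ is a.e. constant and every $g_e$ with $g_e(0)\ne0$ keeps its sign. Put $\mathcal A^+=\{e:g_e(0)>0\}$ and $\mathcal A^0=\{e:g_e(0)=0\}$.

*The candidate slope.* Let $u$ be a flow on the acyclic graph $\mathcal A^+\cup\mathcal A^0$ that carries $d$. Set $a_o=1$. Define $a_w$ as the minimum, over incoming arcs, of $u_e/\nu_e$ for $e\in\mathcal A^+$ and $\max\{a_v,u_e/\nu_e\}$ for $e\in\mathcal A^0$.

Map $u$ to the set of flows that carry $d$ and use only minimizing arcs. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is a thin flow in the sense of [9, 11]. Fix one such pair $(u,a)$. Then $u_e\le\nu_ea_w$, with equality if $e\in\mathcal A^+$, or if $e\in\mathcal A^0$ and $a_w>a_v$. Also $u_e=0$ if $e\in\mathcal A^0$ and $a_w<a_v$.

Nodes with $a_w=0$ have no $u$-flow and no demand, and their successors in $\mathcal A^+\cup\mathcal A^0$ also have $a=0$. Hence they have no $y$-flow either.

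*An integral inequality.* At the remaining nodes put $\zeta_w=\dot\lambda_w/a_w$. For $e\in\mathcal A^+\cup\mathcal A^0$ with $a_w>0$, let
$$J_e=\int_0^{\theta_1}\Big[y_e\log\frac{\zeta_w}{\zeta_v}-u_e(\zeta_w-\zeta_v)\Big]d\theta ,$$
with the first term read as zero where $y_e=0$. That term is bounded, because $y_e$ is at most a constant times each of $\dot\lambda_v$ and $\dot\lambda_w$. Flow conservation gives
$$\sum_eJ_e=\int_0^{\theta_1}\sum_{w:\,d_w>0}d_w(\log\zeta_w-\zeta_w+1)\,d\theta\le0.$$
We show that every $J_e$ is nonnegative.

**Case 1:** $e\in\mathcal A^+$, or $e\in\mathcal A^0$ with $a_w>a_v$. Here $u_e=\nu_ea_w$. On $\{g_e\ge0\}$ the integrand is at least
$$\nu_ea_w\big[\zeta_w\log(\zeta_w/\zeta_v)-\zeta_w+\zeta_v\big]\ge0 .$$
Indeed, $y_e=\nu_ea_w\zeta_w$ where $g_e>0$, while $y_e\le\nu_ea_w\zeta_w$ and $\zeta_w\le\zeta_v$ where $g_e=0$. On $\{g_e<0\}$ the integrand is at least $-\nu_e\dot g_e$, whose integral over that set is $\nu_e(g_e(\theta_1))_-\ge0$. Thus $J_e\ge0$, and equality forces $\zeta_w=\zeta_v$ a.e. on $\{g_e\ge0\}$.

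**Case 2:** $e\in\mathcal A^0$ with $a_w\le a_v$. Here
$$y_e\log\frac{\zeta_w}{\zeta_v}\ge y_e\log\frac{\dot\lambda_w}{\dot\lambda_v}\ge\nu_e\dot g_e\mathbf 1[g_e>0],\qquad u_e(\zeta_w-\zeta_v)=\frac{u_e}{a_w}\dot g_e .$$
Hence $J_e\ge\nu_e(g_e(\theta_1))_+-(u_e/a_w)g_e(\theta_1)\ge0$. Equality forces $\zeta_w=\zeta_v$ a.e. on $\{y_e>0\}$.

All $J_e$ therefore vanish. Following the flow from $o$, we find that $\dot\lambda_w=a_w$ a.e. where $y_w>0$.

*Identification at all nodes.* Take the nodes in increasing order of $\lambda_w(0)$, and suppose that $\dot\lambda_v=a_v$ a.e. at all earlier nodes. If an arc $e\in\mathcal A^+$ enters $w$, then $\dot\lambda_w=a_w$. This follows from Case 1 when $a_w>0$, and from $\nu_e\dot\lambda_w=y_e=0$ when $a_w=0$.

Otherwise choose an incoming $e\in\mathcal A^0$ with least $a_v$. Then $a_v\le a_w$. Also $g_e\ge0$ on $[0,\theta_1]$, since $g_e$ is largest among the incoming arcs of $\mathcal A^0$. If $a_v<a_w$, Case 1 gives $\dot\lambda_w=a_w$. If $a_v=a_w$, then on $\{g_e>0\}$ the identity $y_e=\nu_e\dot\lambda_w$ gives $\dot\lambda_w\in\{0,a_w\}$, so $\dot g_e\le0$ there. Thus $g_e\equiv0$, and again $\dot\lambda_w=a_w$. ∎

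*Proof of Theorem 4.1.* By Theorem 3.1, $(z^k,d)$ is an $(\varepsilon_k,O(\alpha_k))$-solution for $k\in\mathcal K$. For large $k$ its support is acyclic, so $h^k$ meets the demand. By (4.8) and (4.9), Lemma 4.4 applies with $\mu=2\varepsilon_k$ and $K'=\max\{K,D\}$. This proves (a).

Every subsequence has a further subsequence satisfying (4.12). Condition (4.13) holds because the demand is fixed, so Proposition 4.6 proves (b).

Under either hypothesis of (c), all cluster points have the same $\lambda$; in the first case this is Lemma 4.7. By Proposition 4.6(ii) there is then only one cluster point. ∎

### 4.5 Departure Time Choice

*Proof of Theorem 4.2.* Put $c(t)=t+\rho(t)$, and let $[\,\cdot\,]_0^M$ denote projection onto $[0,M]$. By Theorem 3.1, uniformly in $\sigma$, the output of a stage is an $(\varepsilon,O(\alpha))$-solution with
$$d=\big[(\sigma-\psi)/\varepsilon+\omega\big]_0^M,\qquad\|\omega\|_\infty=O(\alpha).\tag{4.15}$$

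**Step 1: costs.** Let $\alpha$ be small and $\sigma\le\psi_0(0)$. On the set $\{\psi<\sigma-\varepsilon(M+1)\}$ we have $d=M$. There (4.9) gives $\dot\ell_{w_*}\ge1/c_0$, so $\psi=c(\ell_{w_*})-\theta$ is nondecreasing on each component of this set. Since $\psi(0)\ge\psi_0(0)\ge\sigma$, the set is empty.

Also $d>0$ implies $\psi\le\sigma+\varepsilon$. Lemma 4.4 now gives the $O(\alpha)$ bound on excess cost.

**Step 2: limits.** Take $\alpha_j\to0$ and any levels $\sigma_j\to\sigma$ in the bisection interval. Pass to a subsequence satisfying (4.12). Then $\psi^j\to\psi^*:=c(\lambda_{w_*})-\theta$ uniformly, and $\psi^*\ge\sigma$ by Step 1. Off $\Omega=\{\psi^*=\sigma\}$, equation (4.15) gives $d^j\to0$ a.e.

We verify (4.13) on $\Omega$. The function $\lambda_{w_*}$ is injective on $\Omega$, so it meets the exceptional set of Assumption 2 only finitely often. Almost everywhere on $\Omega$ we therefore have $c'(\lambda_{w_*})\dot\lambda_{w_*}=1$ and
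$$d^j(\dot\ell^j_{w_*}-\dot\lambda_{w_*})=\dot\lambda_{w_*}d^j\dot\psi^j+o(1),$$
with a uniformly bounded remainder. Define
$$H_j(\theta)=\int_0^{\sigma_j-\psi^j(\theta)}[s/\varepsilon_j]_0^M\,ds .$$
These functions have a common Lipschitz constant, and $0\le H_j\le M(\sigma_j-\psi^j)_+\to0$ uniformly. By (4.15), $d^j\dot\psi^j=-\dot H_j+O(\alpha_j)$, which tends to zero weak$^*$. This proves (4.13), so Proposition 4.6(i) applies.

Since $\rho'\ne0$, we have $\dot\lambda_{w_*}\ne1$ a.e. on $\Omega$. At such a $\theta$, the set of nodes $u$ with $\dot\lambda_u=\dot\lambda_{w_*}$ contains $w_*$ but not $o$. No arc with $g_e=0$ crosses its boundary. Thus (4.3) fixes the net flow into this set, which is the departure rate.

Both $y(\theta)$ and every cluster point of $f^j(\theta)$ satisfy (4.3). Hence $d^j\to d$ a.e. By Proposition 4.6(ii), the path flows converge in $L^2$ to a route choice DUE $h^*$ with earliest arrival times $\lambda$. Its costs satisfy $\Psi_P\ge\psi^*\ge\sigma$, with equality a.e. on $\{h^*_P>0\}$. So $h^*$ is a DUE with departure time choice for the mass $Q^*=\int d$.

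**Step 3: bisection.** If $\sigma=\min\psi_0-1$, then $\psi^*\ge\psi_0>\sigma$, and so $Q^*=0$.

Now let $\sigma=\psi_0(0)$. A vehicle taking $P_0$ at a time with $\psi_0(\theta)<\sigma$ must meet a queue. It reaches the first such queue at its free-flow time. Under $h^*$, arc $e$ has a queue for a total time of at most $Q^*/\nu_e$. Thus the left side of (4.6) is at most $Q^*\sum_{e\in P_0}1/\nu_e$, and $Q^*>Q$.

These statements hold for all subsequential limits. For small $\alpha$, the values of $Q_\alpha$ at the two endpoints therefore lie on opposite sides of $Q$.

The map $\Phi_\alpha$ is Lipschitz in $\sigma$, uniformly in $\alpha$. By Lemma 3.2, $Q_\alpha$ is Lipschitz with constant $O(e^{4/\alpha}/\alpha)$. Bisection thus stops after $O(1/\alpha)$ trials, each of $O(\alpha^{-2})$ iterations. Applying Step 2 to the accepted levels gives $Q^*=Q$ and completes the proof. ∎

## 5 Conclusions and Perspectives

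On single-origin point-queue networks, strong convergence does not require monotonicity. A slowly vanishing anchor makes the causal iteration contractive in a weighted norm. The slope inequality then prevents the regularized flows from oscillating.

The slow anchor has a cost. Schedule (S1) controls every iterate but gives only a logarithmic rate. Schedule (S2) gives the rate $k^{-1/2}$, but only at the ends of stages. Both rates concern travel costs, and we have no rate for the $L^2$ error. We also do not claim that FBF is faster than marching forward in time. Proposition 4.6 applies to any method that produces $(\varepsilon,\eta)$-solutions.

We do not know whether the same conclusions hold when FBF is applied directly to the path delay operator. That operator is not causal away from equilibrium, because a later vehicle can overtake an earlier one by taking a faster route.
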